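# Forecasting Identifies Latent Environments, and Spare Regimes Can Multiply or Erase Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal distribution shifts are often attributed to a hidden environment. The UDA model of Li et al. estimates this environment by fitting an autoregressive hidden Markov model to the raw observations. Its theory, however, identifies the environment only after the stationary and nonstationary latent variables have been separated. We ask what the fit recovers when its kernels are unrestricted.

With the true number $E$ of regimes, a two-step forecasting error $\varepsilon$ forces errors $O(\varepsilon)$ in the transition matrix, the environment probabilities and the kernels. The constant does not involve the mixing function or the dimension of the stationary block. With spare regimes, every exact fit that satisfies rank and regularity conditions has a **multiple** of $E$ regimes, and merging them in equal groups recovers the environment. For a stationary block of lag one, its Koopman operator determines exactly which multiples occur. Without the rank condition, there is always an exact fit with $E^2$ regimes that is **independent** of the environment.

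## 1. Introduction

Nonstationary forecasting requires a model to notice when the distribution has shifted. Li et al. (2024) describe a time series as an invertible mixture of a stationary latent block and a block driven by a hidden Markov environment. Their Unknown Distribution Adaptation (UDA) model is trained in two phases. The first fits an autoregressive hidden Markov model (AR-HMM) to the observations. The second freezes that model and uses its regimes as environment labels.

Existing guarantees for such labels are of two types. The first needs observations that are independent given the environments (Allman et al., 2009; Gassiat et al., 2016). Li et al. reach this case by first removing the stationary block, which reverses the order of their algorithm. The second allows autoregression, but either restricts the kernels to Gaussian or exponential families (Balsells-Rodas et al., 2024, 2026a,b; Hulsman et al., 2026) or needs a spectral condition that fails for these data (Hu and Shum, 2012). Appendix A discusses further work.

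Neither type answers the question raised by the first phase: **if a flexible AR-HMM forecasts the mixed observations well, must its regimes be the environments?** The difficulty is that both the regimes and the autoregression carry memory, and the fit may divide the work between them in the wrong way.

For example, take two environments and the stationary block $s_{t+1}=\tanh(s_t)+\text{Gaussian noise}$. Fit four regimes, the number used in the UDA forecasting experiments. One exact fit has a full-rank transition matrix and four linearly independent kernels, so none of its regimes looks redundant. No such fit exists if $\tanh(s_t)$ is replaced by $s_t/2$. In both cases another exact four-regime fit has regimes that are independent of the environments.

We explain these phenomena in general. First, we prove that forecasting error controls identification error when the number of regimes is right. Next, we describe the exact full-rank fits with spare regimes. Finally, we construct rank-deficient fits that erase the environment.

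## 2. Problem Setup

### 2.1 Data Generation Process

We write $s_t$ and $z_t$ for the stationary and nonstationary blocks of Li et al. The observations are
$$x_t=g(s_t,z_t),\qquad t\in\mathbb Z,\tag{1}$$
where $g$ is a Borel bijection between Euclidean spaces.

The environment $e_t\in\{1,\dots,E\}$, with $E\ge2$, is a stationary Markov chain with transition matrix $A$ and marginal law $\pi$. Given the environments, the $z_t$ are independent with laws $\mu_{e_t}$. The process $s$ is stationary and independent of $(e,z)$. Throughout, we assume:

- **A1 (Full Rank).** $A$ is invertible and has positive entries.
- **A2 (Linear Independence).** The laws $\mu_1,\dots,\mu_E$ are linearly independent and mutually absolutely continuous.

### 2.2 Autoregressive Hidden Markov Models for Environment Estimation

Let $R\ge1$ and $w_t=x_{t-R+1:t}$. An AR-HMM with $K$ regimes and order $R$ consists of a $K\times K$ stochastic matrix $B$ and arbitrary probability kernels $q_1,\dots,q_K$. Given all earlier regimes and observations, it draws
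$$r_{t+1}\sim B_{r_t,\cdot}\qquad\text{and then}\qquad x_{t+1}\sim q_{r_{t+1}}(\cdot\mid w_t).$$
It is an **exact fit** if some stationary process $(r,x)$ with these transitions has the data law as its $x$-marginal. We regard $r$ as drawn from the fitted posterior given $x$.

To treat approximate fits, fix a lookback length $N$ with $R<N\le\infty$, and let $\mathcal F=\sigma(x_{-N+1:0})$. A **forecaster** is an AR-HMM together with an $\mathcal F$-measurable probability vector $\beta$ for the next regime. This vector may come from exact filtering or from any inference network. The two-step forecasting error is
$$\varepsilon=\mathbb E\,\Big\|\mathcal L(x_1,x_2\mid\mathcal F)-\sum_{j,l}\beta_j\,q_j(dx_1\mid w_0)\,B_{jl}\,q_l(dx_2\mid w_1)\Big\|.$$
Here $\mathcal L$ denotes a law, and $\|\cdot\|$ is absolute value or total variation mass, summed over the entries of a vector or matrix. Besides $A$, the quantities to recover are
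$$\alpha_i=P(e_1=i\mid\mathcal F),\qquad p_i=\mathcal L(x_1\mid\mathcal F,e_1=i).$$

## 3. Identification of Latent Environments

Theorem 3.1 treats $K\le E$. Theorems 3.4 and 3.5 treat full-rank fits of any size, and Theorem 3.6 shows what can happen without full rank.

### 3.1 Stable Identification with the True Number of Regimes

**Theorem 3.1. (Forecasting error controls identification error.)** *Let $s$ be any stationary process, and assume:*

- ***A3 (Asymmetry or Mixing).*** *At least one of the following holds.*
  1. *The only permutation matrices with $\Pi A\Pi'=A$ are $\Pi=\Pi'=I$.*
  2. *For some $n_0\ge1$ and $\rho<1$, every square-integrable function of $s_{\le0}$ has correlation at most $\rho$ with every such function of $s_{\ge n_0}$.*

*Then every forecaster with $K=E$ satisfies, after relabelling its regimes,*
$$\|B-A\|+\mathbb E\|\beta-\alpha\|+\sum_i\mathbb E\|q_i(\cdot\mid w_0)-p_i\|\le C_R\,\varepsilon.\tag{2}$$
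*For a suitable labelling, $\|B-A\|\le C^R\varepsilon$. Every forecaster with $K<E$ has $\varepsilon\ge C^{-R}$.*

*The constant $C$ depends only on $A$, the $\mu_i$ and, in case 2, on $n_0,\rho$. The constant $C_R$ depends on these and on $R$.*

**Proof Sketch.** Varying the history before the autoregressive window shows that the fitted kernels are nearly linear combinations of the true ones. Their coefficient matrix $J_t$ depends on the last $R$ observations. The two-step forecast also expresses $J_t$ through $J_{t+1}$ and $z_{t+1}$, so $J_t$ is nearly a function of the *next* $R$ observations. Hence it hardly depends on $z$, and Bayes' rule forces it to be nearly a permutation. The full proof is in Appendix B.2.

**Corollary 3.2. (Finite samples.)** *Assume A3. Let $\mathcal M$ be a finite class of forecasters with $E$ regimes and order $R$, one of which has $\varepsilon=0$. Maximize the two-step conditional likelihood over $n$ independent windows. With probability at least $1-\delta$, the left side of (2) is at most $C_R\sqrt{8\log(|\mathcal M|/\delta)/n}$.*

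**Proposition 3.3. (Sharpness.)** *In Theorem 3.1, the linear dependence on $\varepsilon$ cannot be improved, two forecast steps cannot be replaced by one, exponential growth in $R$ is unavoidable, and A3 cannot be omitted.*

Both are proved in Appendix B.3.

### 3.2 Identification with Spare Regimes

From now on the stationary block has finite memory.

- **A4 (Positive Density).** The process $s$ is Markov with lag $L\ge1$ and has a positive transition density $k(\cdot\mid u_t)$, where $u_t=s_{t-L+1:t}$.

Its Koopman operator is $\mathcal K\psi(u)=\mathbb E[\psi(u_{t+1})\mid u_t=u]$. Duplicating regimes gives exact fits of every size $K\ge E$, so we consider fits that have no such redundancy.

- **A5 (Regular Fit).** $B$ is invertible, irreducible and aperiodic. For almost every $w$, the measures $q_j(\cdot\mid w)$ are linearly independent and mutually absolutely continuous. If $L\ge2$, then also $g$ is continuous and each $q_j(\cdot\mid w)$ is continuous in $w$ in total variation.

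**Theorem 3.4. (Regimes come in multiples of $E$.)** *Under A4, every exact fit satisfying A5, of any order, has $K=mE$ for an integer $m$. Its regimes can be labelled $(i,c)$, with $i\le E$ and $c\le m$, so that the following hold.*

1. *The process of first labels has the same joint law with $x$ as the environment $e$.*
2. *There are positive functions $\gamma_{ic}$ with $\sum_c\gamma_{ic}=1$ such that, in latent coordinates,*
$$q_{(i,c)}(dx_{t+1}\mid w_t)=\frac{\gamma_{ic}(u_{t+1})}{\mathcal K\gamma_{ic}(u_t)}\,k(ds_{t+1}\mid u_t)\,\mu_i(dz_{t+1}).\tag{3}$$
3. *The space $\mathcal V=\operatorname{span}(\gamma_{i1},\dots,\gamma_{im})$ has dimension $m$, does not depend on $i$, and satisfies $\mathcal K\mathcal V=\mathcal V$. The matrix $B$ is similar to $A\otimes\mathcal K|_{\mathcal V}$.*

**Proof Sketch.** The fitted filter is a linear image of the true filter. Comparing their updates assigns each regime to one environment. The regimes of each environment span a space of functions of the stationary block. The Koopman operator maps each of these spaces injectively into every other, so their dimensions agree. See Appendix B.4.

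**Theorem 3.5. (Which multiples occur.)** *Assume A4 with $L=1$. An exact fit satisfying A5 with $mE$ regimes exists if and only if there is an $m$-dimensional space $\mathcal V$ of bounded functions such that*

- *$\mathcal V$ contains the constants and $\mathcal K\mathcal V=\mathcal V$;*
- *$\mathcal K|_{\mathcal V}$ is similar to an irreducible aperiodic stochastic matrix.*

*In particular:*

1. *$m=2$ occurs exactly when $\mathcal K$ has a bounded nonconstant eigenfunction with a real nonzero eigenvalue. This holds for $s_{t+1}=\tanh(s_t)+\eta_{t+1}$ with standard Gaussian noise.*
2. *For a stable linear Gaussian block, only $m=1$ occurs.*
3. *For some stationary blocks, every $m$ occurs.*

**Proof Sketch.** Necessity follows from Theorem 3.4. For sufficiency, we choose a basis of $\mathcal V$ that is a partition of unity and realize it as the filter of an auxiliary chain. This is the intertwining construction of Rogers and Pitman (1981). See Appendix B.5.

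### 3.3 Loss of the Environment without Full Rank

**Theorem 3.6. (An exact fit independent of the environment.)** *Under A4, there is an exact fit with $E^2$ regimes and order $L+1$ whose entire regime process is independent of $(e,z)$. Its kernels are linearly independent and mutually absolutely continuous. Its transition matrix is irreducible and aperiodic, with rank $E$.*

**Proof Sketch.** The innovations of the stationary block serve as a one-time pad (Shannon, 1949). The regimes store the encrypted environment, and the autoregressive kernels decrypt it. See Appendix B.6.

For $L=1$, invertibility of $B$ is the only part of A5 that this fit violates.

### 3.4 Comparison with Existing Methods

| Result | Covers process (1) | Restriction on fitted kernels | Error bound |
|---|---|---|---|
| Nonparametric HMM theory | If $s$ is i.i.d. | No autoregression | Yes |
| Hu and Shum (2012) | No | Distinct cross-ratios | No |
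| Switching models of Section 1 | Special cases | Gaussian or exponential family | No |
| Li et al. (2024) | Under variability assumptions | Of the form (1) | No |
| Theorem 3.1 | Under A1–A3 | None | Yes |

Hu and Shum distinguish hidden states through the cross-ratios
$$\frac{p_i(y\mid x)\,p_i(y'\mid x')}{p_i(y'\mid x)\,p_i(y\mid x')}.$$
For process (1), the factors involving $\mu_i$ cancel, so these ratios are equal in all environments. The parametric results compare two members of one family, and therefore do not exclude competing fits outside it.

### 3.5 Discussion of Assumptions

**Full Rank and Linear Independence.** A1 and A2 are the usual hidden Markov conditions together with positivity. Theorem 3.1 imposes them only on the data. It needs no smoothness, variability or component-wise independence.

**Asymmetry or Mixing.** Case 1 of A3 holds whenever the entries of $A$ are distinct. The constants are then uniform over all stationary blocks.

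**Autoregressive Order.** An order $R\ge L$ makes $\varepsilon=0$ attainable. A longer window lets the kernels imitate the filter, which worsens identification exponentially. A longer lookback for $\beta$ has no such cost.

**Prior Environment Number.** Under A3 and A4, $E$ is the smallest number of regimes that admits an exact fit. A nondegenerate exact fit can still overstate it.

## 4. Conclusion

The first phase of UDA identifies the environments without prior disentanglement, provided it forecasts well and uses the right number of regimes. Regular exact fits with spare regimes subdivide every environment equally, while rank-deficient fits can lose the environment completely.

Theorems 3.5 and 3.6 concern the existence of optima, and do not show that a given optimizer or restricted kernel family reaches them. We leave open the least number of regimes at which complete loss is possible.

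## A. Related Works

**Identifiability of Hidden Regimes.** Ordinary hidden Markov models are identifiable under rank conditions (Allman et al., 2009; Gassiat et al., 2016; Alexandrovich et al., 2016). De Castro et al. (2016) bound parameter error by distribution error in that setting. Hälvä and Hyvärinen (2020) and Song et al. (2023) use hidden regimes for disentanglement.

Relating equivalent hidden models by a linear map is classical (Ito et al., 1992). The closest use of this idea is by Balsells-Rodas et al. (2026b). They vary histories with a common endpoint to obtain a matrix linking two sets of kernels, then use Gaussian separation assumptions to show that it is a permutation. Our proofs start from the same linear relation and constrain it through the filter recursion.

**Spare States and Intertwining.** Work on overspecified hidden Markov models studies empty or nearly duplicated states (Gassiat and Rousseau, 2014; Pham et al., 2026). The spare regimes found here are neither. Intertwining is due to Rogers and Pitman (1981), and Diaconis and Fill (1990) give a discrete-time coupling. Partitions of unity that span an invariant subspace also appear in metastability analysis (Deuflhard and Weber, 2005). Theorem 3.4 shows that every regular exact fit of (1) has this structure.

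## B. Identification Guarantees

### B.1 Notation and Two Basic Facts

We identify $x$ with $(s,z)$. Probability vectors are rows, and families of measures are columns. Put
$$a=\min_{i,j}A_{ij},\qquad \nu=\sum_i\pi_i\mu_i,\qquad f_i=\frac{d\mu_i}{d\nu},\qquad D(z)=\operatorname{diag}f(z).$$
Then $\pi f=1$ and $0<f_i\le1/a$, almost everywhere.

**(F1)** Both $\pi$ and any conditional law of $e_{t+1}$ given past observations have entries in $[a,1]$. Hence the conditional density of $z_{t+1}$ with respect to $\nu$ lies in $[a,1/a]$.

**(F2)** Let $\alpha'$ be the conditional law of $e_{-R+1}$ given $z_{-N+1:-R}$. Bayes' rule gives
$$\alpha=\frac{\alpha'M}{\alpha'M\mathbf 1},\qquad M=D(z_{-R+1})A\cdots D(z_0)A.$$
Since $\mathbb E[\alpha'\mid z_{-R}]=\pi D(z_{-R})A$, Jensen's inequality, A1 and A2 give
$$\mathbb E(\alpha'v)^2\ge\int(\pi D(z)Av)^2\,d\nu\ge\|v\|^2/C\qquad\text{for all }v\in\mathbb R^E.$$

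### B.2 Proof of Theorem 3.1

Let $\Gamma=\int ff^\top d\nu$ and $\varphi=f^\top\Gamma^{-1}$. The row vector $\varphi$ is bounded, and $\int f\varphi\,d\nu=I$. Also $\varphi\mathbf 1=1$, because $\Gamma\pi^\top=\mathbf 1$. Choose a version that is bounded and sums to one everywhere, and define
$$J_t=\int q(dx\mid w_t)\,\varphi(z),\qquad F_t=BJ_tA^{-1}.$$
These matrices are uniformly bounded and their rows sum to one. We write $J_{t,j}$ and $F_{t,j}$ for their $j$th rows.

Let $\mathcal T=\{z:\min_if_i(z)\ge\tau\}$ and $\nu_0=\nu(\cdot\mid\mathcal T)$. Take $\tau>0$ small enough that $\nu(\mathcal T)\ge1/2$ and the $f_i$ are linearly independent in $L^1(\nu_0)$.

Let $\mathbb Q$ be the law under which $s$ and $z_{\le-R}$ have their true distribution, while the $z_t$ with $t>-R$ are independent draws from $\nu_0$. By (F1), $\mathbb Q\le(2/a)^RP$ on $\mathcal F$.

Write $Y\approx Y'$ if $\mathbb E_{\mathbb Q}\|Y-Y'\|\le C^R\varepsilon$. Call an event *rare* if its $\mathbb Q$-probability is at most $C^R\varepsilon$. The constant $C$ may increase from line to line and may depend on $\tau$. Rare events can be ignored when comparing quantities bounded by $C^R$.

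**Step 1: A linear relation between the kernels.** The true two-step law is $\alpha U$ and the forecast is $\beta V$, where
$$U_i=\mathcal L(s_1,s_2\mid s_{-N+1:0})\otimes\mu_i(dz_1)\otimes\sum_lA_{il}\mu_l(dz_2),$$
$$V_j=q_j(dx_1\mid w_0)\sum_lB_{jl}\,q_l(dx_2\mid w_1).$$
Thus $\alpha U\approx\beta V$. Both $U$ and $V$ are measurable with respect to $\mathcal G=\sigma(s_{-N+1:0},z_{-R+1:0})$.

Under $\mathbb Q$, the vector $\alpha'$ is independent of $\mathcal G$, and $\|M\|,\|M^{-1}\|\le C^R$. By (F2), the matrix $\Sigma=\mathbb E_{\mathbb Q}[\alpha^\top\alpha\mid\mathcal G]$ satisfies $\|\Sigma^{-1}\|\le C^R$. Put $H=\Sigma^{-1}\mathbb E_{\mathbb Q}[\alpha^\top\beta\mid\mathcal G]$. Then $\|H\|\le C^R$ and
$$U-HV=\Sigma^{-1}\mathbb E_{\mathbb Q}[\alpha^\top(\alpha U-\beta V)\mid\mathcal G]\approx0.$$

Integrating against $\varphi(z_1)$ gives $HJ_0\approx I$. Outside the rare event $\|HJ_0-I\|>1/2$, the square matrix $J_0$ is invertible and
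$$\|J_0^{-1}\|=\|(HJ_0)^{-1}H\|\le C^R.\tag{4}$$
The identity $J_0H-I=J_0(HJ_0-I)J_0^{-1}$ then gives $J_0H\approx I$. Hence $V\approx J_0U$.

Integrate this relation over $x_2$ against $\varphi(z_2)A^{-1}$. With $k=\mathcal L(s_1\mid s_{-N+1:0})$, we obtain
$$q_j(dx_1\mid w_0)\,F_{1,j}\approx J_{0,j}D(z_1)\,k(ds_1)\nu(dz_1).$$
Summing the entries gives $q_j\approx(J_{0,j}f)\,k\otimes\nu$. Substituting this back and using $\nu_0\le2\nu$ yields
$$\big(J_{0,j}f(z_1)\big)F_{1,j}\approx J_{0,j}D(z_1).\tag{5}$$
This involves only $x_{-R+1:1}$. Since $(x_t)_{t>-R}$ is stationary under $\mathbb Q$, it holds after every forward time shift.

**Step 2: $J_0$ hardly depends on $z$.** Put $\zeta=J_{0,j}f(z_1)$ and $v=F_{1,j}D(z_1)^{-1}$. Both are bounded by a constant $C_0$. Relation (5) gives $\zeta v\approx J_{0,j}$, and so $\zeta\,v\mathbf 1\approx1$.

Outside a rare event, $|v\mathbf 1|\ge1/(2C_0)$, and then $|\zeta-1/(v\mathbf 1)|\le2C_0|\zeta\,v\mathbf 1-1|$. Therefore
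$$J_{0,j}\approx\theta(v\mathbf 1)\,v,\qquad\text{where }\theta(y)=\frac{y}{\max\{y^2,(2C_0)^{-2}\}}.$$

The function $\theta$ is bounded and Lipschitz. Clip the entries of the right side to a fixed cube containing all values of $J_0$. This gives $J_0\approx\Psi(J_1,z_1)$, where $\Psi(\cdot,z)$ is a $C$-Lipschitz map of the cube into itself for every $z\in\mathcal T$.

Iterating $R$ times multiplies the error by at most $\sum_{l<R}C^l$. Thus $J_0\approx Y$ for a function $Y$ of $(J_R,z_{1:R})$, hence of $(s,z_{1:R})$. By independence,
$$\mathbb E_{\mathbb Q}[J_0\mid s,z_{1:R}]=\mathbb E_{\mathbb Q}[J_0\mid s]=:\bar J_0,$$
which is a function of $s_{-R+1:0}$. Jensen's inequality gives $\bar J_0\approx Y$, so $J_0\approx\bar J_0$.

**Step 3: $J_0$ is nearly a permutation.** Let $\bar F_1=B\bar J_1A^{-1}$, and let $\delta_i$ be the $i$th unit row vector. Relation (5) becomes
$$\sum_if_i(z_1)\,\bar J_{0,ji}\,(\bar F_{1,j}-\delta_i)\approx0.$$
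The coefficients are independent of $z_1$, and the $f_i$ are linearly independent in $L^1(\nu_0)$. Hence
$$\bar J_{0,ji}(\bar F_{1,j}-\delta_i)\approx0\qquad\text{for all }i,j.\tag{6}$$

Summing (6) over $i$ gives $\bar F_1\approx\bar J_0$. Let $\Pi_0$ be the zero–one matrix marking the first largest entry in each row of $\bar J_0$. That entry is at least $1/E$, so (6) also gives $\bar F_1\approx\Pi_0$. Thus $J_0\approx\Pi_0\approx F_1$.

If $\Pi_0$ is singular and (4) holds, then $\|J_0-\Pi_0\|\ge C^{-R}$. So singularity is rare, and on that event we redefine $\Pi_0=I$. Now $\Pi_0$ is a permutation matrix depending on $s_{-R+1:0}$. Writing $\Pi_t$ for its time shifts, we have
$$J_0\approx\Pi_0,\qquad B\approx\Pi_0A\Pi_1^{-1}.\tag{7}$$

**Step 4: The permutation is nearly constant.** Among the finitely many matrices $\Pi A\Pi'$, let $B_*$ be one nearest to $B$. All the others are at distance at least $1/C$ from $B$. By (7), $\Pi_0A\Pi_1^{-1}=B_*$ outside a rare event.

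In case 1 of A3, this equation determines $\Pi_0$.

In case 2, take $l=n_0+R-1$. Outside a rare event, $\Pi_l=B_*^{-l}\Pi_0A^l$. Let $\Pi$ be the most probable value of $\Pi_0$. The indicators
$$\chi=1\{\Pi_0=\Pi\},\qquad\chi'=1\{\Pi_l=B_*^{-l}\Pi A^l\}$$
differ only on a rare event. They depend on $s_{\le0}$ and $s_{\ge n_0}$ respectively, so
$$\mathbb E(\chi-\chi')^2\ge(1-\rho^2)\operatorname{Var}\chi\ge\frac{1-\rho^2}{E!}\,\mathbb Q(\Pi_0\ne\Pi).$$

In both cases $\Pi_0$ equals a fixed permutation outside a rare event. Relabel the regimes so that this permutation is $I$. Then (7) gives
$$\|B-A\|\le C^R\varepsilon,\qquad J_0\approx I.\tag{8}$$

Taking $\tau$ independent of $R$ proves the stated bound for $B$. If $K<E$, add regimes that are never entered. The enlarged $B$ has a zero column, so $\|B-A\|\ge a$ under every labelling. This proves the lower bound on $\varepsilon$.

**Step 5: Return to the true law.** The constants $C_1,C_2$ in this step do not depend on $\tau$ or $R$. Put $d_t=\|J_t-I\|$ and $\varepsilon_{\mathcal F}=\|\alpha U-\beta V\|$.

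Integrate $\alpha U-\beta V$ over $x_2$ against $\varphi(z_2)A^{-1}$. This shows that $\sum_j\beta_jq_jF_{1,j}$ is within $C_1\varepsilon_{\mathcal F}$ of the vector of measures $(\alpha_ip_i)_i$. Moreover, $\|F_1-I\|\le C_1(\|B-A\|+d_1)$, the variable $d_1$ is bounded, and $\|\beta q-\alpha p\|\le\varepsilon_{\mathcal F}$. Therefore
$$\sum_i\|\beta_iq_i-\alpha_ip_i\|\le C_1\big(\varepsilon_{\mathcal F}+\|B-A\|+\mathbb E[d_1\mid\mathcal F]\big).$$

Comparing total masses bounds $\|\beta-\alpha\|$ by the left side. Since $\alpha_i\ge a$, this also bounds $\|q-p\|$, and hence $d_0$. After enlarging $C_1$,
$$d_0+\|\beta-\alpha\|+\|q-p\|\le C_1\big(\varepsilon_{\mathcal F}+\|B-A\|+\mathbb E[d_1\mid\mathcal F]\big).\tag{9}$$

Let $h(y)=\mathbb E[d_0\mid z_{-R+1:0}=y]$ and $\bar h=\int h\,d\nu^R$, and define
$$(\mathsf Sh)(y_1,\dots,y_R)=\int h(y_2,\dots,y_R,z)\,\nu(dz).$$
Condition (9) on $z_{-R+1:0}$. By (F1) and (8), we get $h\le b+C_2\mathsf Sh$ for some $b\ge0$ with $\int b\,d\nu^R\le C^R\varepsilon$.

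The positive operator $\mathsf S$ preserves integrals, and $\mathsf S^Rh=\bar h$. Iterating gives $h\le b'+C_2^R\bar h$, where $b'\ge0$ and $\int b'\,d\nu^R\le C^R\varepsilon$. Use this bound outside $\mathcal T^R$, and use $J_0\approx I$ on $\mathcal T^R$. The result is
$$\bar h\le C^R\varepsilon+R\,C_2^R\,\nu(\mathcal T^c)\,\bar h.$$

Now run the whole argument with $\tau$ so small that $RC_2^R\nu(\mathcal T^c)\le1/2$. Then $\mathbb Ed_1\le a^{-R}\bar h\le C_R\varepsilon$. Taking expectations in (9) proves (2). ∎

### B.3 Proofs of Corollary 3.2 and Proposition 3.3

**Finite samples.** The Hellinger affinity of two laws $P,P'$ is at most $1-\|P-P'\|^2/8$. For a forecaster with error $\varepsilon$, the square root of its likelihood ratio against the truth therefore has expectation at most $e^{-n\varepsilon^2/8}$. By Markov's inequality, this bounds the probability that it maximizes the likelihood. A union bound and (2) finish the proof. ∎

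**Linear rate and two steps.** Let $s$ be i.i.d., and take $q=p$ and $\beta=\alpha$. Then $\varepsilon\le\|B-A\|$, while the one-step forecast is exact for every $B$.

**Growth in $R$.** Let $s$ be i.i.d., let every $q_j$ equal $\mathcal L(x_1\mid w_0)$, and let $B$ have identical rows. A positive matrix strictly contracts Hilbert's projective metric and has an image of finite diameter (Birkhoff, 1957). Positive diagonal matrices preserve this metric.

By (F2), two predictions of the environment that share the last $R$ observations thus differ by at most $C\lambda^R$, for some $\lambda<1$. Applying this at both forecast steps gives $\varepsilon\le C\lambda^R$. But $B$ has rank one, so it stays a fixed distance from $A$.

**Need for A3.** Let $e_t\in\{\pm1\}$ switch with probability $1/4$, and let $s_t=(-1)^ts_0$ with $s_0$ a uniform sign. The regimes $r_t=s_te_t$, with kernels $q_j(\cdot\mid x_t)=\delta_{-s_t}\otimes\mu_{-s_tj}$, form an exact fit. They switch with probability $3/4$. ∎

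### B.4 Proof of Theorem 3.4

Increase the order so that $R\ge L$, and take $N=\infty$. Let $\alpha_t$ and $\beta_t$ be the conditional laws of $e_{t+1}$ and $r_{t+1}$ given $x_{\le t}$. Exactness gives
$$\beta_t\,q(\cdot\mid w_t)=\alpha_t\,p(\cdot\mid w_t),\qquad p_i(\cdot\mid w_t)=k(\cdot\mid u_t)\otimes\mu_i.\tag{10}$$
By A5, each $q_j$ is therefore equivalent to $k\otimes\nu$. Let $Q_{t+1}$ be the diagonal matrix of their positive densities at $x_{t+1}$.

By A4 and (F1), every finite stretch of $x$ has a law equivalent to a product of copies of $\mathrm{Leb}\otimes\nu$. Identities below hold almost everywhere.

**Step 1: Comparing the filters.** Suppose that $Y$ is a function of $(w_0,x_1)$ and $\alpha_0Y=0$. We claim that $Y=0$. By (F1), the joint law of $\alpha'$ and $(w_0,x_1)$ is equivalent to the product of its marginals. So (F2) gives $MY=0$, and $M$ is invertible.

Applying this to the projection onto the kernel of $\Sigma=\mathbb E[\alpha_t^\top\alpha_t\mid w_t]$ shows that $\Sigma$ is invertible. Put
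$$H_t=H(w_t)=\Sigma^{-1}\mathbb E[\alpha_t^\top\beta_t\mid w_t].$$
Then (10) gives $p=H_tq$, so $H_t\mathbf 1=\mathbf 1$. Linear independence of the $q_j$ gives $\beta_t=\alpha_tH_t$.

The Bayes updates are $\beta_{t+1}\propto\beta_tQ_{t+1}B$ and $\alpha_{t+1}\propto\alpha_tD(z_{t+1})A$. By (10), they have the same normalizer. Cancelling $\alpha_t$ by the claim, we obtain
$$H_tQ_{t+1}B=D(z_{t+1})AH_{t+1}.\tag{11}$$
Set $G=AHB^{-1}$, so that $G\mathbf 1=\mathbf 1$. Entrywise, (11) says
$$H_{ij}(w_t)\,(Q_{t+1})_{jj}=f_i(z_{t+1})\,G_{ij}(w_{t+1}).\tag{12}$$

**Step 2: Removing the dependence on $z$.** The left side of (12) is integrable in $x_{t+1}$, and integration gives
$$H_{ij}(w_t)=\int G_{ij}(w_{t+1})\,k(ds_{t+1}\mid u_t)\,\mu_i(dz_{t+1}).$$
Suppose that $H$, and hence $G$, does not depend on the oldest $l<R$ values of $z$ in its window. The right side then does not depend on the oldest $l+1$ values in $w_t$. By induction from $l=0$, neither matrix depends on $z$.

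The same induction removes the oldest $R-L$ values of $s$. So $H$ and $G$ are functions of $u_t$, and $H=\mathcal KG$.

**Step 3: Assigning regimes to environments.** If $H_{ij}(u_t)\ne0$, then (12) shows that the $z$-marginal of $q_j(\cdot\mid w_t)$ is $\mu_i$. Each column of $H$ thus has at most one nonzero entry.

Since $Q$ has positive diagonal and some power of $B$ is positive, all entries of $\beta_t=\alpha_tH_t$ are positive. So each column $j$ has exactly one nonzero entry, and that entry is positive. We show that its row is constant.

- If $L=1$, then (12) gives $H_{ij}(s)\ne0\iff G_{ij}(s')\ne0$ for almost every pair $(s,s')$. Fubini's theorem makes the zero pattern constant.
- If $L\ge2$, fix typical $z$-coordinates of $w$. The $z$-marginal of $q_j(\cdot\mid w)$ is continuous in the $s$-coordinates and lies in $\{\mu_1,\dots,\mu_E\}$ on a dense set. It is constant by connectedness.

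The regimes therefore split into classes $I_1,\dots,I_E$, which are nonempty because $H\mathbf 1=\mathbf 1$. By (12), $G$ has the same sign pattern as $H$. Let $\gamma_i$ be row $i$ of $G$, restricted to $I_i$. It is a positive probability vector, and (12) is formula (3).

**Step 4: Counting regimes.** By (3), a linear relation among the entries of $\gamma_i$ would give one among the kernels. These entries therefore form a basis of a space $\mathcal V_i$ of dimension $|I_i|$.

The map $v\mapsto Gv$ is an isomorphism from $\mathbb R^K$ onto $\mathcal V_1\times\dots\times\mathcal V_E$, and
$$G(Bv)=A\,\mathcal K(Gv).\tag{13}$$
Since $B$ is invertible, $\mathcal K$ is injective on each $\mathcal V_i$. In terms of the blocks $B^{il}$ of $B$, equation (13) reads
$$\gamma_iB^{il}=A_{il}\,\mathcal K\gamma_l.\tag{14}$$

As $A_{il}>0$, we have $\mathcal K\mathcal V_l\subseteq\mathcal V_i$ for all $i,l$. Hence all these spaces have the same dimension $m$, and each equals $\mathcal K\mathcal V_1$. This proves $K=mE$ and part 2. Equation (13) gives the similarity in part 3.

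**Step 5: The joint law.** Let $\hat\Delta_i$ be the coordinate projection onto $I_i$ in $\mathbb R^K$, and let $\Delta_i$ be the projection onto coordinate $i$ in $\mathbb R^E$. Then $H\hat\Delta_i=\Delta_iH$. Repeated use of (11) gives
$$\beta_0\prod_{t=1}^T\big(\hat\Delta_{i_t}Q_tB\big)\mathbf 1=\alpha_0\prod_{t=1}^T\big(\Delta_{i_t}D(z_t)A\big)\mathbf 1.$$
Given $x_{\le0}$, the left side is the joint density of $x_{1:T}$ and the class labels. The right side is that of $x_{1:T}$ and the environments. Stationarity proves part 1. ∎

### B.5 Proof of Theorem 3.5

We use Doob's theorem (1948): a chain with mutually equivalent transition laws and an invariant probability converges to that probability in total variation from every starting point. Thus $\mathcal K^n\psi\to\mathbb E\psi(s_0)$ for bounded $\psi$.

**Necessity.** Take $\mathcal V$ from Theorem 3.4. By (14), $\mathcal K\gamma_1=\gamma_1\Lambda$ with $\Lambda=B^{11}/A_{11}\ge0$. Since $\gamma_1\Lambda\mathbf 1=1=\gamma_1\mathbf 1$, linear independence gives $\Lambda\mathbf 1=\mathbf 1$.

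Doob's theorem gives $\Lambda^n\to\mathbf 1\,\mathbb E\gamma_1$, a positive matrix. So $\Lambda$ is irreducible and aperiodic.

**Sufficiency.** Let $\psi$ be a basis of $\mathcal V$, written as a row, with $\mathcal K\psi=\psi\Lambda$ for a stochastic matrix $\Lambda$ as in the statement. The matrix $\Lambda$ is invertible because $\mathcal K\mathcal V=\mathcal V$. Its eigenvalue $1$ is simple, so $\psi\mathbf 1$ is a nonzero constant, which we scale to $1$.

Let $\varpi$ be the stationary law of $\Lambda$. For small $\delta>0$, the row $\gamma=(1-\delta)\varpi+\delta\psi$ is a positive basis of $\mathcal V$, with $\gamma\mathbf 1=1$ and $\mathcal K\gamma=\gamma\Lambda$. Define a chain by
$$c_{t+1}\sim\Lambda_{c_t,\cdot},\qquad s_{t+1}\sim\frac{\gamma_{c_{t+1}}(s)}{\mathcal K\gamma_{c_{t+1}}(s_t)}\,k(ds\mid s_t).$$

Suppose that $c_t$ has conditional law $\gamma(s_t)$ given the history of $s$. Then $(c_{t+1},s_{t+1})$ has conditional law $\gamma_c(s)\,k(ds\mid s_t)$. So this property persists, and the chain has a stationary version whose $s$-marginal is the true block.

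Take this version independent of $(e,z)$ and set $r_t=(e_t,c_t)$. This is an exact fit with $B=A\otimes\Lambda$ and kernels (3). These kernels are equivalent and linearly independent, so A5 holds.

**Part 1.** For $m=2$, the second eigenvalue of $\Lambda$ is real and nonzero, which gives the eigenfunction.

Conversely, a bounded nonconstant eigenfunction $\psi$ with real eigenvalue $\lambda\ne0$ has $|\lambda|<1$ by Doob's theorem. On $\operatorname{span}(1,\psi)$, the operator is then similar to the symmetric stochastic matrix with diagonal entries $(1+\lambda)/2$.

For the $\tanh$ chain, let $\phi$ be the standard Gaussian density. On odd functions, $\mathcal K$ acts through the kernel
$$\phi(y-\tanh s)-\phi(y+\tanh s)>0,\qquad s,y>0.$$
Since $\int\phi(y-b)^2/\phi(y)\,dy=e^{b^2}$, this operator is Hilbert–Schmidt on $L^2((0,\infty),\phi)$ and maps that space into bounded functions.

Jentzsch's theorem states that a compact integral operator on $L^2$ with a strictly positive kernel has a positive eigenvalue (Schaefer, 1974, Chapter V). The odd extension of its eigenfunction is bounded and nonconstant.

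**Part 2.** Let $s_{t+1}=\Phi s_t+\eta_{t+1}$, with nondegenerate Gaussian noise and spectral radius $\varrho(\Phi)<1$. Every function in $\mathcal V=\mathcal K\mathcal V$ is smooth, with bounded derivatives of all orders.

For $d\ge1$, the quantity $\sup|\nabla^d\psi|$ is a norm on $\mathcal V/\mathbb R$, because bounded polynomials are constant. Differentiating $\mathcal K^n\psi(s)=\mathbb E\,\psi(\Phi^ns+\text{noise})$ gives
$$\sup|\nabla^d\mathcal K^n\psi|\le\|\Phi^n\|_{\rm op}^d\,\sup|\nabla^d\psi|.$$
So $\mathcal K$ has spectral radius at most $\varrho(\Phi)^d$ on $\mathcal V/\mathbb R$, for every $d$. It is therefore nilpotent there. It is also invertible, which forces $\mathcal V=\mathbb R$.

**Part 3.** Take a Gaussian random walk $\vartheta_t$ modulo $1$, transported to $\mathbb R$ by a diffeomorphism from $(0,1)$. The bounded eigenfunctions $\cos(2\pi l\vartheta)$ have positive eigenvalues tending to zero.

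Choose $m-1$ of them with eigenvalues $\lambda_l<1/m$, and let $\mathcal V$ be spanned by them and the constants. For an orthonormal basis $(v_l)$ of $\mathbf 1^\perp\subset\mathbb R^m$, the matrix
$$\tfrac1m\mathbf 1\mathbf 1^\top+\sum_l\lambda_lv_lv_l^\top$$
is positive, stochastic and similar to $\mathcal K|_{\mathcal V}$. ∎

### B.6 Proof of Theorem 3.6

Label the environments by $\mathbb Z/E\mathbb Z$. Split the conditional law of the first coordinate of $s_t$ given $u_{t-1}$ into $E$ quantile intervals of equal probability. Let $\kappa_t$ index the interval in which that coordinate falls. Then $\kappa_t$ is a function of $s_{t-L:t}$ and is uniform given $s_{<t}$. Define
$$\xi_t=e_t+\kappa_t\pmod E,\qquad r_t=(\xi_{t-1},\xi_t).$$

**Exactness.** The histories $(r,x)_{\le t}$ and $(e,x)_{\le t}$ determine each other. Given this history with $\xi_t=b$, the joint law of $x_{t+1}$ and the event $\xi_{t+1}=b'$ is
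$$\sum_iA_{b-\kappa_t,\,i}\;1\{\kappa_{t+1}=b'-i\}\;k(ds_{t+1}\mid u_t)\,\mu_i(dz_{t+1}).\tag{15}$$
Its mass is $1/E$, whatever the history.

Let $q_{(b,b')}$ be $E$ times (15), and let $B$ move from $(b'',b)$ to each $(b,b')$ with probability $1/E$. Then $(r,x)$ is a stationary AR-HMM of order $L+1$ with the data law as its $x$-marginal. The matrix $B$ has rank $E$, and every entry of $B^2$ equals $E^{-2}$.

**The kernels.** Since $A$ has positive entries, each kernel is equivalent to $k\otimes\nu$. By A2, the $E^2$ measures $1\{\kappa_{t+1}=b'-i\}\,k\otimes\mu_i$ are linearly independent. For each $b'$, the kernels $q_{(b,b')}$ are obtained from $E$ of these measures by a scaled row permutation of the invertible matrix $A$. So the kernels are linearly independent.

**Independence.** Given $(e,z)$, the $\xi_t$ are independent and uniform. Hence $r$ is independent of $z$. This is a property of the joint law of $(r,x)$, so it also holds when $r$ is drawn from the fitted posterior. In that coupling, $e$ is conditionally independent of $(r,x)$ given $z$. Therefore $r$ is independent of $(e,z)$. ∎
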